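# On the balance between generator and discriminator in moment-matching GANs for non-Gaussian distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Adversarial Network (GAN) trained on finitely many samples may have no Nash equilibrium, even if its generator can produce the data distribution. We determine how large the generator of a moment-matching GAN must be to match all the empirical moments, and hence to have a consistent Nash equilibrium. The data may be non-Gaussian. If the discriminator measures $N$ independent moments and $N$ is large, the threshold is $N$ generator parameters, counting the first-layer weights that have no effect on the generated distribution. This threshold is independent of the sample size and sharp up to one channel of noise. It holds for arbitrary features with a scalar first layer, and under an explicit condition with convolutional and dense layers. We also find the threshold for rectifier discriminators. Finally, we prove that with enough channels gradient descent-ascent converges locally to consistent equilibria, even in games with no Nash equilibrium.

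## 1. Introduction

A GAN estimates a distribution by letting a generator play against a discriminator. If expectations are exact and the generator can produce the data distribution, the game has a Nash equilibrium (Goodfellow et al., 2014). If the generator cannot, there may be none (Farnia and Ozdaglar, 2020), although large generators have approximate ones (Arora et al., 2017).

Zhang (2022) observed that a finite sample is already enough to destroy the equilibrium, and asked when the finite-sample game has a consistent one. For stationary Gaussian processes and second-order moments, that work finds such equilibria for a translation-invariant discriminator and rules them out for another discriminator. It leaves three questions open. Can other moments be matched perfectly? What is the right balance between the two players for non-Gaussian data? Why can training reach a non-Nash equilibrium and still give a good generator, as seen by Berard et al. (2020)?

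We study these questions in the same game, where the noise samples are drawn once and then fixed. This is also the setting of the simulated method of moments (McFadden, 1989; Pakes and Pollard, 1989), in which a model of dimension $p$ generally cannot match $N>p$ moments. A neural generator, however, has more parameters than its model has dimensions. Its first layer mixes several channels of Gaussian noise, and rotating its weights changes the generated sample without changing the generated distribution. These weights can make the sampling error of the generator equal to that of the data.

Our main result, Theorem 1, says that each such weight pays for exactly one moment. With fewer than $N$ parameters the moments cannot be matched. With one channel more than $N$ parameters, and $N$ large, they are matched with high probability by a $\sqrt n$-consistent generator. The size of this generator does not grow with the sample size $n$, so it does not memorize the data.

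The closest mathematical work is that of Subag (2023) and Montanari and Subag (2023). They study independent Gaussian equations on a sphere by a dimension count and the second moment method, and we use both ideas. Montanari and Subag show that, with a random right-hand side, solutions can disappear well before the equations outnumber the unknowns. Our equations are dependent and need not be smooth, and their unknowns may lie on a product of spheres or a Stiefel manifold. The parameter count is nevertheless correct here, because many orthonormal functions of a fixed number of Gaussian variables must mostly have high Hermite degree.

Section 2 defines the game and the generators. Section 3 proves the thresholds for three kinds of discriminator, and Section 4 treats gradient descent-ascent. Section 5 lists what remains open.

**Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The standard Gaussian measure on $\mathbb R^k$ is $\gamma_k$, and $\|\cdot\|_2$ is the $L^2$ norm. An average over $n$ samples is written $\mathbb E_n$. The positive constants $c,C$ may change from line to line.

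## 2. Preliminaries

### 2.1 Moment-matching GANs and perfect generators

Let $g_\alpha$, $\alpha\in\mathcal A$, be generators with values in $\mathbb R^d$, and let $f_\beta:\mathbb R^d\to\mathbb R^m$, $\beta\in\mathcal B$, be discriminators. Given $n$ samples of the data $X$ and $n$ independent samples of the noise $Z$, the game is

$$\min_{\alpha\in\mathcal A}\max_{\beta\in\mathcal B}\ V_n(\alpha,\beta)=\big|\mathbb E_nf_\beta(g_\alpha(Z))-\mathbb E_nf_\beta(X)\big|^2 .$$

A pair $(\alpha^\bullet,\beta^\bullet)$ is an *equilibrium* if both gradients of $V_n$ vanish there. It is a *Nash equilibrium* if

$$V_n(\alpha^\bullet,\beta)\le V_n(\alpha^\bullet,\beta^\bullet)\le V_n(\alpha,\beta^\bullet)\qquad\text{for all }\alpha,\beta .$$

**Definition 1.** A generator $\alpha$ is *perfect* if $V_n(\alpha,\beta)=0$ for all $\beta$. The discriminator family is *scale-free* if it contains $2f_\beta$ whenever it contains $f_\beta$.

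The complex and convolutional discriminators of Zhang (2022) are scale-free. So is any network with an unconstrained linear output layer.

**Proposition 1.** *If $\alpha$ is perfect, then $(\alpha,\beta)$ is a Nash equilibrium for every $\beta$. Conversely, if a perfect generator exists or the family is scale-free, then the generator of every Nash equilibrium is perfect.*

*Proof.* The first claim holds because $V_n\ge0$. At a Nash equilibrium, a deviation to a perfect generator or to $2f_{\beta^\bullet}$ shows that $V_n(\alpha^\bullet,\beta^\bullet)=0$. Hence $V_n(\alpha^\bullet,\cdot)=0$. ∎

### 2.2 Generators with several noise channels

Let $h_\theta:\mathbb R^k\to\mathbb R^d$ be a family of maps, for instance deep networks, indexed by a compact convex set $\Theta\subset\mathbb R^p$. The data are $X=h_{\bar\theta}(\bar Z)$, where $\bar Z\sim\gamma_k$ and $\bar\theta$ is interior to $\Theta$. We allow $p=0$.

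The noise $Z=(Z_1,\dots,Z_K)\sim\gamma_{kK}$ has $K$ channels. The first layer applies to each channel a $k\times k$ matrix from one of the following algebras $\mathcal G$.

| Layer | $\mathcal G$ | Weights per channel $w$ |
|---|---|---|
| scalar ($1\times1$ convolution) | multiples of $I$ | $1$ |
| convolutional | circulant matrices | $k$ |
| dense | all matrices | $k^2$ |

The generator is

$$g_\alpha(Z)=h_\theta(UZ),\qquad \alpha=(\theta,U)\in\mathcal A=\Theta\times\mathcal U_K,$$

where $\mathcal U_K=\{U=(U_1,\dots,U_K)\in\mathcal G^K: UU^\top=I\}$ and $UZ=\sum_jU_jZ_j$. Since $UZ\sim\gamma_k$, the law of $g_\alpha(Z)$ depends only on $\theta$. If $h_\theta$ commutes with circular translations, this law is stationary.

The manifold $\mathcal U_K$ is, respectively, a sphere, a product of real and complex spheres (in the Fourier basis), or a Stiefel manifold. The number of generator parameters, $P=p+\dim\mathcal U_K$, satisfies

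$$p+(K-1)w\le P\le p+Kw-1. \tag{1}$$

The orthogonal $kK\times kK$ matrices with blocks in $\mathcal G$ preserve the law of $Z$ and act transitively on $\mathcal U_K$ from the right. We refer to this as *invariance*, and we write $U^0=(I,0,\dots,0)$. The samples of $Z$ and $\bar Z$ are denoted by $z_i$ and $\bar z_i$.

### 2.3 The rank of a discriminator family

The *rank* $N$ is the dimension, modulo constants, of the space spanned by the coordinates of all the $f_\beta$. Suppose it is finite, and let $\varphi=(\varphi_1,\dots,\varphi_N)$ be a basis. Put $\Phi(\theta,z)=\varphi(h_\theta(z))$ and $\mu(\theta)=\mathbb E\,\Phi(\theta,\bar Z)$. Then $(\theta,U)$ is perfect if and only if

$$\mathbb E_n\Phi(\theta,UZ)=\mathbb E_n\Phi(\bar\theta,\bar Z). \tag{2}$$

**Assumption 1.**

- (a) $|\Phi(\theta,z)-\Phi(\theta',z')|\le C(1+|z|+|z'|)^C(|\theta-\theta'|+|z-z'|)$.
- (b) The covariance of $\varphi(X)$ is invertible.
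- (c) $\mu$ is differentiable at $\bar\theta$, and its Jacobian $D$ there has rank $p$.

Condition (a) allows polynomials and rectifier networks. By (b), we may choose the basis so that $F=\Phi(\bar\theta,\cdot)$ has centered, orthonormal coordinates in $L^2(\gamma_k)$.

We use Donsker's theorem in the following form (van der Vaart, 1998, Example 19.7). Let square-integrable functions $\psi_t$ be indexed by a bounded subset of a Euclidean space, with $|\psi_t-\psi_{t'}|\le L|t-t'|$ for a square-integrable function $L$. Then $\sqrt n(\mathbb E_n-\mathbb E)\psi_t$ converges in law, for the uniform norm, to a continuous Gaussian process.

If the features ignore some latent directions, the weights feeding those directions are wasted. The next quantity measures this.

**Definition 2.** Let $E\ne\{0\}$ be a subspace of $\mathbb R^k$ whose orthogonal projector belongs to $\mathcal G$. Let $\Pi_{E,q}$ be the orthogonal projector of $L^2(\gamma_k)$ onto the functions that are polynomials of degree less than $q$ on almost every translate of $E$. We set

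$$\iota_q=\sup_E\sum_{j=1}^N\|\Pi_{E,q}F_j\|_2^2 .$$

We always have $\iota_q\le N$. For the scalar layer the only choice is $E=\mathbb R^k$, and Bessel's inequality gives $\iota_q\le q^k$ whatever the features are.

## 3. Existence of consistent Nash equilibrium

### 3.1 Discriminators of finite rank

Consider any family of finite rank $N$. In the next theorem, $q$ and $K_0$ do not depend on $N$, on the features or on $h_\theta$.

**Theorem 1.** *There are integers $q=q(k)$ and $K_0=K_0(k,\varepsilon)$, for $\varepsilon>0$, such that the following holds under Assumption 1.*

*(i) If $P<N$, the probability that a perfect generator exists tends to zero exponentially in $n$. For a scale-free family, so does the probability that a Nash equilibrium exists.*

*(ii) If $P\ge N+w$, $K\ge K_0$ and $\iota_q\le K/32$, then for some $H<\infty$,*

$$\liminf_{n\to\infty}\ \mathbb P\Big(\text{there is a perfect }(\theta,U)\text{ with }|\theta-\bar\theta|\le H/\sqrt n\Big)\ge1-\varepsilon .$$

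*(iii) If $\mu(\theta)\ne\mu(\bar\theta)$ for all $\theta\ne\bar\theta$, then $|\theta-\bar\theta|=O_{\mathbb P}(n^{-1/2})$ uniformly over all perfect generators.*

By Proposition 1, part (ii) provides a consistent Nash equilibrium. On the same event, part (iii) shows that all Nash equilibria are consistent.

The proof of (ii) rests on a limiting problem. Let $\xi:\mathcal U_K\to\mathbb R^N$ be the continuous centered Gaussian field with

$$\mathbb E\,\xi(U')\xi(U)^\top=\mathbb E\,F(U'Z)F(UZ)^\top ,$$

and let $y\sim\gamma_N$ be independent of $\xi$. They describe the sampling errors of the generator and of the data.

**Proposition 2.** *There are $q(k)$ and $K_0(k,\varepsilon)$ with the following property. Let $R$ be an $N'\times N$ matrix with orthonormal rows. Assume $N'<(K-1)w$, $K\ge K_0$ and $\iota_q\le K/32$. Then, with probability at least $1-\varepsilon$, there is $U\in\mathcal U_K$ such that $R\xi(U)=Ry$, the field $\xi$ is differentiable at $U$, and $R\,d\xi(U)$ is onto.*

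This is proved in Appendix A.

*Proof of Theorem 1.* (i) Fix the $z_i$. The left side of (2) is a Lipschitz function of $\alpha$, so its image is a null set $\mathcal N\subset\mathbb R^N$. The right side is $S=n^{-1}\sum_iF(\bar z_i)$. By the coarea formula, $S$ has a Jacobian of rank less than $N$ at almost every point of $S^{-1}(\mathcal N)$. It is therefore enough to bound the probability that the columns of $\nabla F(\bar z_1),\dots,\nabla F(\bar z_n)$ fail to span $\mathbb R^N$.

No proper subspace contains the columns of $\nabla F(\bar Z)$ almost surely, since otherwise a nonzero combination of the $F_j$ would be constant. So while the span is proper, a new sample enlarges it with positive probability. A block of $N$ samples thus spans $\mathbb R^N$ with positive probability, and independence of the blocks gives the exponential bound. The second claim follows from Proposition 1. This part uses only conditions (a) and (b).

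(ii) Take $N'=N-p$ and choose $R$ with $RD=0$. By (1), $N'<(K-1)w$. Define

$$\Psi(U,u)=\xi(U)+Du-y,\qquad u\in\mathbb R^p .$$

Apply Proposition 2 with $\varepsilon/2$. Since $\ker R$ is the range of $D$, with probability at least $1-\varepsilon/2$ the map $\Psi$ has a zero at which it is differentiable with onto derivative. Choose $H$ so that, with probability at least $1-\varepsilon$, there is such a zero with $|u|<H$.

Such a zero persists under small uniform perturbations. Indeed, one restricts to an $N$-dimensional slice on which the derivative is invertible and applies Brouwer's theorem on a small ball. Let $\mathcal O$ be the interior, for the uniform norm, of the set of continuous maps on $\mathcal U_K\times\{|u|\le H\}$ that have a zero. We have shown that $\mathbb P(\Psi\in\mathcal O)\ge1-\varepsilon$.

Now set

$$\Psi_n(U,u)=\sqrt n\Big(\mathbb E_n\Phi(\bar\theta+u/\sqrt n,\,UZ)-\mathbb E_n\Phi(\bar\theta,\bar Z)\Big).$$

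Donsker's theorem for the class indexed by $(\theta,U)$, together with (c), shows that $\Psi_n$ converges in law to $\Psi$. Since $\mathcal O$ is open, $\liminf_n\mathbb P(\Psi_n\in\mathcal O)\ge1-\varepsilon$. A zero of $\Psi_n$ solves (2).

(iii) By Donsker's theorem, (2) implies $|\mu(\theta)-\mu(\bar\theta)|=O_{\mathbb P}(n^{-1/2})$ uniformly. Compactness, the hypothesis on $\mu$ and (c) give $|\theta-\bar\theta|\le C|\mu(\theta)-\mu(\bar\theta)|$ on $\Theta$. ∎

We may take $K_0\ge32q^k$. For the scalar layer the condition on $\iota_q$ is then automatic. In that case, for arbitrary features and $K\ge K_0$, parts (i) and (ii) cover exactly $P<N$ and $P>N$.

**Corollary 1.** *Take any of the three layers and any family of rank $N$ satisfying (a). If $K\ge\max(N+2,K_0)$, then with probability at least $1-\varepsilon-o(1)$ there is a Nash equilibrium whose generator has exactly the law of $X$.*

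*Proof.* Fix $\theta=\bar\theta$, so that $p=0$, and restrict $U$ to the scalar layer. Combinations of features that have zero variance under $X$ are then matched automatically, so we may assume (b). Part (ii) applies with $P=K-1$. ∎

**Remark 1.** Unused channels can be given zero weight. Hence, if $K=K_n$ tends to infinity, however slowly, the probability in Corollary 1 tends to one. Our existence statements hold with high probability, whereas the definition of Zhang (2022) asks for almost sure existence.

### 3.2 Polynomial and Fourier discriminators

Consider first stationary Gaussian processes. Take $k=d$, the convolutional layer, and $h_\theta(z)=\theta\star z$, where $\theta$ has a positive Fourier transform. Then $g_\alpha(Z)=\sum_j\alpha_j\star Z_j$ for $K$ filters $\alpha_j$, and $P=Kd$.

The real and complex discriminators of Zhang (2022) span all quadratic forms, so $N=d(d+1)/2$. That paper proves, for $K=1$ and even $d$, that the empirical covariance cannot be matched. Theorem 1(i) extends this, for large $n$, to all $K\le d/2$. Section 3.1 of that paper also suggests that an exact match requires a non-stationary model. Corollary 1 shows that a stationary generator with enough channels achieves it.

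For higher-order moments, the following result verifies the condition on $\iota_q$.

**Proposition 3.** *Under Assumption 1, for each layer and each fixed $q$, we have $\iota_q/N\to0$ as $L\to\infty$ in both of the following cases.*

1. *The map $h_{\bar\theta}$ is linear and invertible, and the features span the polynomials of degree at most $L$.*
2. *The map $h_{\bar\theta}$ is bi-Lipschitz, and the features span $\cos\langle\omega,x\rangle$ and $\sin\langle\omega,x\rangle$ for $\omega\in\{-L,\dots,L\}^d$.*

The proof is in Appendix B. The second case includes non-Gaussian stationary processes generated by invertible convolutional networks with leaky rectifiers.

By (1), $P\ge N+w$ implies $K\ge(N-p)/w$. So for large $L$, this inequality implies the other two hypotheses of Theorem 1(ii). Since each channel adds $w$ to $P$, the theorem then decides every value of $K$ but one, for all three layers.

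### 3.3 Rectifier discriminator

Consider

$$f_\beta(x)=\max(\langle\beta_1,x\rangle+\beta_0,\,0),\qquad \beta=(\beta_0,\beta_1)\in\mathbb R^{1+d}.$$

This family is scale-free and has infinite rank. The role of $N$ is now played by $nk$, the dimension of the latent sample.

**Theorem 2.** *(i) Assume that $h_\theta(z)$ is locally Lipschitz in $(\theta,z)$ and that $h_{\bar\theta}$ is bi-Lipschitz. If $P<nk$, the rectifier game almost surely has no Nash equilibrium.*

*(ii) Fix $\varepsilon>0$ and let $Kw\ge(1+\varepsilon)nk$. With probability tending to one as $n\to\infty$, some $(\bar\theta,U)$ is perfect for every discriminator family.*

*Proof.* (i) By Proposition 1, a Nash generator is perfect. Differentiating twice in $\beta_0$, in the sense of distributions, shows that the two empirical measures have the same one-dimensional projections. They are therefore equal. Extend $h_{\bar\theta}^{-1}$ to a Lipschitz map on $\mathbb R^d$. For some permutation $\pi$ we get $\bar z_{\pi(i)}=h_{\bar\theta}^{-1}(h_\theta(Uz_i))$ for all $i$. Given the $z_i$, the right sides range over a null subset of $\mathbb R^{nk}$.

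(ii) We may assume $K=\lceil(1+\varepsilon)nk/w\rceil$. Consider the linear map $A:U\mapsto(Uz_i)_{i\le n}$ on $\mathcal G^K$. Up to constant factors, it is a direct sum of Gaussian blocks:

- one $nk\times K$ block for the scalar layer;
- one real or complex $n\times K$ block for each pair of opposite frequencies for the convolutional layer;
- $k$ copies of an $n\times kK$ block for the dense layer.

All aspect ratios tend to $1+\varepsilon$, so the smallest singular values are of order $\sqrt n$ (Bai and Yin, 1993). Thus $A$ is onto, and its pseudo-inverse satisfies $\|A^+\|=O_{\mathbb P}(n^{-1/2})$.

The empirical measures of $(\bar z_i)$ and $(U^0z_i)$ both converge to $\gamma_k$ in the quadratic Wasserstein distance. Hence $\sum_i|\bar z_{\pi(i)}-U^0z_i|^2=o_{\mathbb P}(n)$ for some permutation $\pi$. It follows that

$$U_*:=A^+(\bar z_{\pi(i)})_i=A^+AU^0+o_{\mathbb P}(1).$$

In each block, $A^+A$ projects onto a uniformly random subspace whose relative dimension tends to $1/(1+\varepsilon)$. Therefore $U_*U_*^\top\to I/(1+\varepsilon)$ in probability.

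The kernel of each block has dimension of order $n$. So $\ker A$ contains some $U'\in\mathcal U_K$, and $U_*U'^\top=0$. Then

$$U=U_*+(I-U_*U_*^\top)^{1/2}U'$$

belongs to $\mathcal U_K$ and satisfies $Uz_i=\bar z_{\pi(i)}$ for all $i$. ∎

Approximate matching of a distribution by projections of a high-dimensional Gaussian sample was studied by Bickel et al. (2018). Part (ii) is an exact statement of the same kind.

## 4. Convergence of gradient descent-ascent

By Theorem 1(i), a generator of fixed size cannot have a Nash equilibrium against a sufficiently rich scale-free family. We show that training can still converge to a consistent generator. Let $\mathcal B$ be an open subset of a Euclidean space. Continuous-time gradient descent-ascent (GDA) is

$$\dot\alpha=-\nabla_\alpha V_n,\qquad\dot\beta=\nabla_\beta V_n,$$

where the gradient in $U$ is taken along $\mathcal U_K$. In this section we write $\Phi(\theta,\beta,z)=f_\beta(h_\theta(z))$ and $\mu(\theta,\beta)=\mathbb E\,\Phi(\theta,\beta,\bar Z)$.

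**Assumption 2.** $\Phi$ is $C^2$, and its derivatives of order at most two grow polynomially in $z$, locally uniformly in $(\theta,\beta)$. At some $\bar\beta\in\mathcal B$, the covariance of $f_{\bar\beta}(X)$ is invertible and $D=\nabla_\theta\mu(\bar\theta,\bar\beta)$ has rank $p$.

**Theorem 3.** *Under Assumption 2, there are $\delta,c,C>0$, independent of $K$ and $n$, with the following property. Fix $K$ and $\bar U\in\mathcal U_K$. With probability at least $1-Ce^{-cK}-o(1)$ as $n\to\infty$, every GDA trajectory starting within distance $\delta$ of $(\bar\theta,\bar U,\bar\beta)$ converges to an equilibrium $(\alpha^\bullet,\beta^\bullet)$ such that*

$$V_n(\alpha^\bullet,\beta^\bullet)=0,\qquad|\theta^\bullet-\bar\theta|\le C\sqrt{K/n}.$$

*The limit is a Nash equilibrium if $N=m$. It is a non-Nash equilibrium if the features span an infinite-dimensional space in $L^2$ of the law of $X$.*

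For example, if $X$ has infinite support, a network with a $\tanh$ hidden layer and a free linear output layer falls in the second case. With probability tending to one, that game has no Nash equilibrium at all. This differs from the stability result of Nagarajan and Kolter (2017), which concerns a Nash equilibrium of the population game.

By invariance we take $\bar U=U^0$. Put $\epsilon_n=\sqrt{K/n}$ and write $V_n=|r_n|^2$, where

$$r_n=\mu(\theta,\beta)-\mu(\bar\theta,\beta)+e_n,\qquad e_n=(\mathbb E_n-\mathbb E)\big[\Phi(\theta,\beta,UZ)-\Phi(\bar\theta,\beta,\bar Z)\big].$$

Let $\mathcal D_\rho$ be the closed ball of radius $\rho$ around $(\bar\theta,U^0,\bar\beta)$ in $\mathcal A\times\mathcal B$.

**Lemma 1.** *There are $c,C>0$ such that, for every small $\rho>0$, the following holds with probability at least $1-C_\rho e^{-c_\rho K}-o(1)$. Everywhere on $\mathcal D_\rho$,*

$$|e_n|+\|\nabla_{\theta,\beta}e_n\|\le C\rho\epsilon_n,\qquad|(\nabla_Ur_n)^\top v|\ge c\epsilon_n|v|\quad\text{for all }v\in\mathbb R^m .$$

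The lemma is proved in Appendix C. We combine it with a path-length argument of the type used for overparameterized least squares (Oymak and Soltanolkotabi, 2019).

*Proof of Theorem 3.* Let $\Delta=\theta-\bar\theta$, $a=|\nabla_\alpha V_n|/2$ and $b=|\nabla_\beta V_n|/2$, and assume $\epsilon_n\le1$. On the event of Lemma 1 we have, in $\mathcal D_\rho$,

$$r_n=D\Delta+O(\rho|\Delta|+\rho\epsilon_n),\qquad\nabla_\theta r_n=D+O(\rho),\qquad\|\nabla_\beta r_n\|\le C(|\Delta|+\rho\epsilon_n).$$

Since $D$ is injective, for small $\rho$ this gives $|\Delta|\le C(|r_n|+\rho\epsilon_n)$ and

$$a\ge c|r_n|-C\rho\epsilon_n,\qquad b\le C(|r_n|+\rho\epsilon_n)|r_n| .$$

Using also the second bound of the lemma, we find $c_1,C_1$, independent of $\rho$, such that

$$a\ge c_1\epsilon_n|r_n|\ \text{ always},\qquad a\ge c_1|r_n|\ \text{ if }|r_n|\ge C_1\rho\epsilon_n. \tag{3}$$

If $|r_n|\ge C_1\rho\epsilon_n$, then $b\le C|r_n|^2\le C\rho a$. Otherwise $b\le C\rho\epsilon_n|r_n|\le C\rho a$. Fix $\rho_0$ so small that $b\le a/2$ in $\mathcal D_{\rho_0}$. There,

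$$\dot V_n=-4a^2+4b^2\le-3a^2,\qquad|(\dot\alpha,\dot\beta)|\le3a\le-\frac{2|r_n|}{a}\,\frac{d|r_n|}{dt}, \tag{4}$$

as long as $r_n\neq0$. Points with $r_n=0$ are stationary.

Choose $\rho_1$ with $\rho_1(1+2C_1/c_1)<\rho_0$, and work on the events of Lemma 1 for both radii. We split the trajectory into two phases.

While it lies in $\mathcal D_{\rho_1}$ and $|r_n|\ge C_1\rho_1\epsilon_n$, (3) and (4) bound its length by $2|r_n(0)|/c_1\le C(\delta+\epsilon_n)$. For small $\delta$ and large $n$, it therefore reaches $|r_n|\le C_1\rho_1\epsilon_n$ without leaving $\mathcal D_{\rho_1}$.

From then on, while it lies in $\mathcal D_{\rho_0}$, its length is at most $2C_1\rho_1\epsilon_n/(c_1\epsilon_n)=2C_1\rho_1/c_1$. So it never leaves $\mathcal D_{\rho_0}$, has finite length, and converges.

Since $\dot V_n\le-3c_1^2\epsilon_n^2V_n$, the limit has $r_n=0$. It is thus an equilibrium, and $|\Delta|\le C\epsilon_n$ there.

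If $N=m$ and $\rho_0$ is small, the coordinates of $f_{\beta^\bullet}$ form a basis of the features, so $\alpha^\bullet$ is perfect. In the infinite-dimensional case, apply Theorem 1(i) to $P+1$ features with invertible covariance. With probability tending to one, no generator is perfect. Then $V_n(\alpha^\bullet,\beta)>0=V_n(\alpha^\bullet,\beta^\bullet)$ for some $\beta$. ∎

## 5. Conclusion

In the finite-sample game, balance can be expressed as a count. A perfect generator needs as many parameters as there are independent moments, and parameters that leave its distribution unchanged count in full. Neither Gaussian data nor a symmetric discriminator is required. The same parameters let GDA match the features currently in use when the whole family cannot be matched, which produces attracting equilibria that are consistent but not Nash.

Several questions remain. Theorem 1 does not decide the window $N\le P<N+w$, and it lets $n$ grow with the architecture fixed. For families that are not scale-free, part (i) excludes only the Nash equilibria of value zero. Theorem 3 is local in $(\theta,\beta)$ and does not give the sharp number of channels. Finally, the mechanism relies on a fixed noise sample, and says nothing about training in which the noise is redrawn at each step.

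## Appendix A. Proof of Proposition 2

We bound the second moment of the occupation density of the field (Geman and Horowitz, 1980). Unless stated otherwise, constants depend only on $k$. Assume $K\ge16$ and put $M=(K-1)w$. Let $G$ be a standard Gaussian vector of $\mathcal G^K$ for the Frobenius norm. The law $\sigma$ of $(GG^\top)^{-1/2}G$ is the invariant probability measure on $\mathcal U_K$.

**Step 1: differentiability.** By Assumption 1(a), $\xi$ is Lipschitz in mean square. Since it is Gaussian, its difference quotients in a chart have bounded moments of every order $\ell$. By Fatou's lemma, $\xi\in W^{1,\ell}_{\rm loc}$ almost surely. A continuous function in $W^{1,\ell}_{\rm loc}$, with $\ell$ larger than the dimension, is differentiable almost everywhere (Evans and Gariepy, 2015, Theorem 6.5). By Fubini's theorem and invariance, $\xi$ is also almost surely differentiable at any fixed point.

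This settles the case $N'=0$. From now on we write $F,\xi,y,N$ for $RF,R\xi,Ry,N'$. This does not increase $\iota_q$, and we have $1\le N\le M-1$.

**Step 2: pairs of points.** By invariance, two independent points of law $\sigma$ may be replaced by $U^0$ and $U=(GG^\top)^{-1/2}G$. Write $G=(G_1,G')$ with $G'\in\mathcal G^{K-1}$, and let $W=G'G'^\top$. The cross-covariance of $UZ$ and $U^0Z$ is

$$T=(G_1G_1^\top+W)^{-1/2}G_1 .$$

Let $\tau^2$ and $s$ be the largest and smallest eigenvalues of $TT^\top$, and define

$$\eta=\frac{k|G_1|^2}{|G'|^2},\qquad\kappa=\frac{|G'|^2}{k\,\lambda_{\min}(W)}\ge1 .$$

The numbers $\tau^2$ and $s$ are the extreme values of $x^\top G_1G_1^\top x\,/\,x^\top(G_1G_1^\top+W)x$. Since $\lambda_{\max}(W)\ge|G'|^2/k$,

$$\tau^2\le\frac{\kappa\eta}{1+\kappa\eta},\qquad s\le\frac{\eta}{1+\eta}. \tag{5}$$

The variable $\kappa$ depends only on the direction of $G'$, so it is independent of $\eta$. We claim that

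$$\mathbb E\tau^2\le k/K,\qquad\mathbb E(1+\eta/k)^{(M-1)/2}\le C^K,\qquad\mathbb E\kappa^{K/16}\le C^K. \tag{6}$$

The first bound holds because $|U|^2=k$ and the channels are exchangeable. For the second, $(1+\eta/k)^{-1}$ has the law ${\rm Beta}(M/2,w/2)$. The expectation is thus the ratio of Beta functions ${\rm B}(1/2,w/2)/{\rm B}(M/2,w/2)\le CM^{w/2}$.

For the third, use $\kappa\le|G'|^2\,{\rm tr}\,W^{-1}$. The trace is a sum of $k$ terms, each a bounded multiple of an inverse chi-square variable with at least $K-1$ degrees of freedom. These terms are the eigenvalues of $W^{-1}$ for the scalar and convolutional layers, and its diagonal entries for the dense layer. Hence the $L^{K/8}$ norms of $|G'|^2$ and ${\rm tr}\,W^{-1}$ are at most $CK$ and $C/K$. The Cauchy–Schwarz inequality gives the claim.

**Step 3: the joint density.** Let $\Xi=\mathbb E\,\xi(U)\xi(U^0)^\top$. Then $\Xi_{ij}=\langle F_i,\Gamma F_j\rangle$, where $\Gamma\psi(x)=\mathbb E[\psi(U^0Z)\mid UZ=x]$.

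We recall two consequences of Mehler's formula. First, $\Gamma$ preserves the span of the Hermite polynomials of degree $j$, and has norm at most $\tau^j$ on it. Second, in an eigenbasis of $TT^\top$ with eigenvalues $s_1,\dots,s_k$, the operator $\Gamma\Gamma^*$ multiplies the Hermite polynomial of multi-degree $(j_1,\dots,j_k)$ by $\prod_is_i^{j_i}$.

Let $A=(\langle F_i,\Gamma\Gamma^*F_j\rangle)_{ij}$, so that $\Xi\Xi^\top\preceq A$. The $F_j$ are centered and orthonormal, so $\|A\|\le\tau^2$ and ${\rm tr}A\le(1-\tau^2)^{-k}-1$. Thus

$$-\log\det(I-\Xi\Xi^\top)\le\frac{(1-\tau^2)^{-k}-1}{1-\tau^2}. \tag{7}$$

This bound is independent of $N$. For $\tau$ near one we need another.

Let $E$ be the eigenspace of $TT^\top$ for the eigenvalue $s$. Its projector is a polynomial in $TT^\top$, so it lies in $\mathcal G$. The matrix $Q=(\langle F_i,\Pi_{E,q}F_j\rangle)_{ij}$ satisfies $0\preceq Q\preceq I$ and ${\rm tr}\,Q\le K/32$. The description of $\Gamma\Gamma^*$ gives $A\preceq\tau^2Q+s^q(I-Q)$. Applying the weighted arithmetic-geometric mean inequality to each eigenvalue of $Q$, we obtain

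$$\det(I-\Xi\Xi^\top)\ge(1-\tau^2)^{{\rm tr}\,Q}\,(1-s^q)^{N-{\rm tr}\,Q}.$$

By (5) and Bernoulli's inequality, $(1-s^q)^{-1}\le1+\eta/q$. Also $(1-\tau^2)^{-1}\le1+\kappa\eta\le\kappa q(1+\eta/q)$. Therefore

$$\det(I-\Xi\Xi^\top)^{-1/2}\le(\kappa q)^{K/64}(1+\eta/q)^{N/2}. \tag{8}$$

This holds for every $G$ with $W$ invertible. We shall take $q\ge2k$, and the right side is then integrable by (6).

Let $\Lambda(y)$ be the density of $(\xi(U),\xi(U^0))$ with respect to $\gamma_{2N}$, evaluated at $(y,y)$. Apply the inequality $x^\top\Sigma^{-1}x\ge|x|^4/x^\top\Sigma x$ to the covariance $\Sigma$ of this pair and to $x=(y,y)$. With $\lambda=y^\top\Xi y/|y|^2\in(-1,1)$, it gives

$$\Lambda(y)\le\det(I-\Xi\Xi^\top)^{-1/2}\exp\Big(|y|^2\frac{\lambda}{1+\lambda}\Big),\qquad\frac{\lambda}{1+\lambda}\le\min\Big(\lambda,\frac12\Big). \tag{9}$$

**Step 4: the second moment.** Let $\tau_0^2=q^2/(1+q^2)$, and suppose $|y|^2\le2M$. In this step, expectations of $\Lambda(y)$ are taken over $G$.

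If $\tau>\tau_0$, then (5) implies that $\kappa>q$ or $\eta>q$. In the first case, $(\kappa q)^{K/64}\le q^{-K/32}\kappa^{K/16}$. In the second, $1+\eta/q\le(2k/q)(1+\eta/k)$. We combine (6), (8) and (9), using $N\le M-1$, $K-1\le M\le k^2K$ and the independence of $\kappa$ and $\eta$:

$$\mathbb E\big[\Lambda(y);\,\tau>\tau_0\big]\le C^K\Big(q^{-K/32}+q^{K/64}(2k/q)^{(K-2)/2}\Big).$$

Here $C$ does not depend on $q$. We fix $q=q(k)\ge2k$ so large that the right side is at most $2^{-K}$ for all $K\ge16$.

Now let $\tau\le\tau_0$. Write $F_y^{(j)}$ for the Hermite component of degree $j$ of $\langle y,F\rangle$, and put

$$b(y)=\sum_{j\ge1}\tau_0^j\|F_y^{(j)}\|_2^2 .$$

Then $y^\top\Xi y\le(\tau/\tau_0)\,b(y)$. By Bessel's inequality, $\int\|F_y^{(j)}\|_2^2\,d\gamma_N(y)$ is at most the number of Hermite polynomials of degree $j$. Hence $\int b\,d\gamma_N\le(1-\tau_0)^{-k}$. Define

$$\mathcal Y=\big\{y:\ |y|^2\le2M,\ \ b(y)\le4(1-\tau_0)^{-k}/\varepsilon\big\}.$$

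The Chebyshev and Markov inequalities give $\gamma_N(\mathcal Y^c)\le2/M+\varepsilon/4$.

For $y\in\mathcal Y$ and $\tau\le\tau_0$, (7) and (9) give $\Lambda(y)\le e^{C_\varepsilon\tau}$, where $C_\varepsilon$ depends only on $k$ and $\varepsilon$. Since $\tau\le1$ and $\mathbb E\tau^2\le k/K$, we have $\mathbb Ee^{C_\varepsilon\tau}\to1$ as $K\to\infty$. Thus, for $K\ge K_0(k,\varepsilon)$,

$$\gamma_N(\mathcal Y^c)\le\varepsilon/2,\qquad\mathbb E\Lambda(y)\le1+\varepsilon/2\quad\text{for all }y\in\mathcal Y. \tag{10}$$

**Step 5: the derivative is onto.** We argue as in Bulinskaya's lemma (Azaïs and Wschebor, 2009). In this step, constants may depend on $K$ and $N$.

Let $J:\mathcal G^{K-1}\to\mathbb R^N$ be the map $B\mapsto d\xi(U^0)(0,B)$. For a unit vector $B$ with $BB^\top$ invertible, the choice $G=(I,tB)$ defines a curve $U(t)$ through $U^0$ with velocity $(0,B)$. Along this curve, $\eta=k^2/t^2$ and $\kappa=\kappa(B)$ is constant.

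Given $\xi(U^0)$, the vector $\xi(U(t))$ has covariance $I-\Xi\Xi^\top$. By (8), for $0<t\le1$ the quotient $(\xi(U(t))-\xi(U^0))/t$ has a density bounded by $C\kappa(B)^{K/64}$. Letting $t\to0$ gives

$$\mathbb P(|JB|<\delta)\le C\kappa(B)^{K/64}\delta^N .$$

Let $v(\delta)$ be the uniform measure of the set of unit vectors $B$ with $|JB|<\delta$. By (6), $\mathbb E\,v(\delta)\le C\delta^N$. If $J$ has rank at most $N-1$, then $v(\delta)\ge c_J\delta^{N-1}$ for small $\delta$, so $\delta^{-N}v(\delta)\to\infty$. By Fatou's lemma, this event has probability zero.

Let $\mathcal R$ be the set of points where the original field is differentiable and the reduced field has an onto derivative. By invariance and Step 1, $\sigma(\mathcal R)=1$ almost surely.

**Step 6: conclusion.** Let $\nu$ be the image of $\sigma$ under $\xi$, and put

$$L_\delta(y)=\frac{\nu(\{x:|x-y|\le\delta\})}{\gamma_N(\{x:|x-y|\le\delta\})}.$$

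Each $\xi(U)$ has law $\gamma_N$, so $\mathbb EL_\delta(y)=1$. Moreover, $\mathbb EL_\delta(y)^2\to\mathbb E\Lambda(y)$ as $\delta\to0$, by dominated convergence with the integrable bound (8).

The measure $\nu$ is carried by $\xi(\mathcal R)$. By Lebesgue's differentiation theorem for measures, $L_\delta(y)\to0$ for almost every $y\notin\xi(\mathcal R)$. The event $\{y\in\xi(\mathcal R)\}$ is the projection of a Borel set, so it is measurable for the completed product measure. Fubini's theorem and Fatou's lemma now give, for almost every $y$,

$$\mathbb P\big(y\notin\xi(\mathcal R)\big)\le\liminf_{\delta\to0}\mathbb E\big(L_\delta(y)-1\big)^2=\mathbb E\Lambda(y)-1 .$$

Integrating over $y$ and using (10) bounds the probability of failure by $\varepsilon$. ∎

## Appendix B. Proof of Proposition 3

If $v\in E$ is a unit vector, then $\Pi_{E,q}\preceq Q:=\Pi_{\mathbb Rv,q}$. It is enough to show that ${\rm tr}(\Pi_LQ)=o(N)$ uniformly in $v$. Here $\Pi_L$ is the projector onto the span of the constants and the $F_j$.

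*Case 1.* The range of $\Pi_L$ is the space of polynomials in $z$ of degree at most $L$. Both projectors are diagonal in the Hermite basis of an orthonormal frame containing $v$. Hence ${\rm tr}(\Pi_LQ)\le q\binom{L+k-1}{k-1}$, while $N+1=\binom{L+k}{k}$.

*Case 2.* We use a Følner-type averaging argument in complex $L^2(\gamma_k)$. Write $h=h_{\bar\theta}$, and let $M_\omega$ be multiplication by $e^{i\langle\omega,h\rangle}$. This operator is unitary, and $M_\omega\Pi_LM_\omega^*\preceq\Pi_{2L}$ for $\omega\in\{-L,\dots,L\}^d$. Let $\bar Q$ be the average of $M_\omega QM_\omega^*$ over these $\omega$. Then

$${\rm tr}(\Pi_LQ)\le{\rm tr}(\Pi_{2L}\bar Q)\le(4L+1)^d\|\bar Q\|\le2^d(N+1)\|\bar Q\| .$$

The operator $\bar Q$ acts separately on each line $z+\mathbb Rv$ with $z\perp v$. Its kernel on $L^2(\gamma_1)$ is

$$k_q(s,t)\,D_L\big(h(z+sv)-h(z+tv)\big),$$

where $k_q$ is the kernel of the projector onto polynomials of degree less than $q$, and $D_L(x)$ is the average of $e^{i\langle\omega,x\rangle}$. We have $|D_L|\le1$, and $|D_L(x)|\le C/(L\delta)$ when $x$ is at distance at least $\delta$ from $2\pi\mathbb Z^d$.

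Restrict to $|s|,|t|\le S$, fix $s$, and let $\delta\le1$. Since $h$ is Lipschitz, the argument of $D_L$ comes within $\delta$ of at most $C_S$ lattice points. Since $h$ has a Lipschitz inverse, the set of $t$ for which it is within $\delta$ of a given point has length at most $C\delta$. The squared Hilbert–Schmidt norm of the kernel is therefore at most

$$\iint_{\max(|s|,|t|)>S}k_q^2\,d\gamma_1d\gamma_1+C_S\delta+\frac{C}{(L\delta)^2},$$

uniformly in $z$ and $v$. Letting $L\to\infty$, then $\delta\to0$, then $S\to\infty$ shows that $\|\bar Q\|\to0$ uniformly in $v$. ∎

## Appendix C. Proof of Lemma 1

Let $\psi_t$ be a class as in Donsker's theorem, indexed by a set of diameter at most $C\rho$ in dimension at most $CK$. Suppose that one of its members vanishes and that $\|\psi_t-\psi_{t'}\|_2\le C|t-t'|$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), applied to the Gaussian limit, gives

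$$\limsup_{n\to\infty}\mathbb P\Big(\sup_t|(\mathbb E_n-\mathbb E)\psi_t|\ge C'\rho\epsilon_n\Big)\le2e^{-K}. \tag{11}$$

For $B\in\mathcal G^K$, the vector $BZ\in\mathbb R^k$ is Gaussian with $\mathbb E|BZ|^2=|B|^2$. By Assumption 2 and Hölder's inequality, all the $L^2$ Lipschitz constants below are therefore independent of $K$.

Apply (11) to the coordinates of the function inside $e_n$ and of its $(\theta,\beta)$-gradient, after subtracting their values at the center of $\mathcal D_\rho$. At the center, $\sqrt n\,e_n$ and $\sqrt n\,\nabla_{\theta,\beta}e_n$ have Gaussian limits whose laws do not depend on $K$. These exceed $\rho\sqrt K$ with probability at most $Ce^{-c\rho^2K}$. This proves the first bound.

For the second, extend $e_n$ to all $U\in\mathcal G^K$ by the same formula. Let $J$ be its derivative in $U$, and let $J_0$ be the value of $J$ at the center. Apply (11) to

$$\big[\nabla_z\Phi(\theta,\beta,UZ)-\nabla_z\Phi(\bar\theta,\bar\beta,U^0Z)\big]BZ,\qquad t=(\theta,\beta,U,\rho B),\quad|B|\le1 .$$

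This gives $\|J-J_0\|\le C\rho\epsilon_n$ on $\mathcal D_\rho$. The central limit theorem and Gaussian concentration give $\|J_0\|\le C\epsilon_n$, with the same type of probability bound.

Now restrict $\sqrt nJ_0$ to the directions $B=(0,b_2I,\dots,b_KI)$. Its $K-1$ columns converge to independent centered Gaussian vectors with covariance $\mathbb E[\nabla_z\Phi\,\nabla_z\Phi^\top]$, evaluated at $(\bar\theta,\bar\beta,\bar Z)$. This covariance is invertible, since no nonzero combination of the coordinates of $f_{\bar\beta}(X)$ is constant. So, with probability at least $1-Ce^{-cK}-o(1)$, every unit vector $v$ admits such a direction $B$ with $|B|=1$ and $v^\top J_0B\ge c\epsilon_n$.

At a point of $\mathcal D_\rho$, put $B'=B-BU^\top U$. Then $B'U^\top=0$, so $B'$ is tangent to $\mathcal U_K$ at $U$. Also $|B'|\le1$ and $|B'-B|=|B(U-U^0)^\top|\le\rho$. The functions $r_n$ and $e_n$ have the same derivatives along $\mathcal U_K$. Hence

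$$|(\nabla_Ur_n)^\top v|\ge v^\top JB'\ge(c-C\rho)\epsilon_n ,$$

which is the second bound when $\rho$ is small. ∎
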